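# Limits of calibration of empirical likelihood regions for high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the critical value of an empirical likelihood (EL) confidence region for a $p$-dimensional mean can be learned from $n$ observations whose standardized projections have bounded moments of every order, with no further structure. For every $\kappa,\varepsilon\in(0,1/2)$ we construct a class of sub-Gaussian distributions, with $p=\lfloor\kappa n\rfloor$, on which this is impossible. The empirical likelihood ratio fluctuates by $O(n^{1/2})$, yet no statistic that does not use the true mean can locate it uniformly to within $o(n^{1-\varepsilon})$. Two positive results delimit the obstruction. If $p\to\infty$ and $p\le n^\gamma$ for any fixed $\gamma<1$, extrapolated subsampling calibrates the EL region. In proportional dimension, given a lower bound on the sample covariance, Hotelling's T-square region has a closed-form calibration, with a small randomization to cover degenerate cases. This holds even on the class where the EL region cannot be calibrated.

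## 1 Introduction

In many data sets the number of variables $p$ is a sizeable fraction of the number of observations $n$. Critical values derived for fixed $p$ are then unreliable, and the ordinary bootstrap can fail too (El Karoui and Purdom 2018). The usual response is to look for a better approximation. It is less often asked whether an adequate one exists.

We study this question for the empirical likelihood (EL) of Owen (1990, 2001), whose appeal is that it needs no model for the data. Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^p$ with mean $\mu_0$ and nonsingular covariance $\Sigma$. Their distribution may change with $n$. The empirical likelihood ratio (ELR) is

$$\mathrm{EL}_n(\mu)=-2\sup\Big\{\sum_{i=1}^n\log(nw_i):\ w_i\ge0,\ \sum_{i=1}^n w_i=1,\ \sum_{i=1}^n w_i(X_i-\mu)=0\Big\},\tag{1}$$

and an EL confidence region is a set $\{\mu:\mathrm{EL}_n(\mu)\le\hat c\}$.

Earlier work concerns the convergence of $(\mathrm{EL}_n(\mu_0)-p)/\sqrt{2p}$ to $N(0,1)$. Hjort et al. (2009) obtained it for $p=o(n^{1/3})$. Chen et al. (2009) came close to $n^{1/2}$ under a linear model with essentially independent components, and Liu et al. (2013) did so without that model. Shen and Xu (2026) reached $p=o\{(n/\log n)^{2/3}\}$ for sub-Gaussian data. When $p$ is proportional to $n$, Chen et al. (2015) and Cui et al. (2020) modify the statistic by adding pseudo-observations. The unmodified ELR breaks down beyond $p=n/2$ (Tsao 2004).

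Liu et al. (2013) also traced the poor coverage of EL regions to the centering $p$ and the scaling $2p$. They proposed to rely on

$$(\mathrm{EL}_n(\mu_0)-A_n)/\sqrt{B_n}\xrightarrow{\mathcal L}N(0,1),\tag{2}$$

where $A_n$ and $B_n$ estimate the mean and variance of Hotelling's statistic

$$T_{nc}=n(\bar X-\mu_0)^{\mathsf T}S_{nc}^{-1}(\bar X-\mu_0),\qquad S_{nc}=n^{-1}\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^{\mathsf T}.$$

We call any pair of statistics satisfying (2) a *calibration*. They may use the sample and auxiliary randomization, but not $\mu_0$, so that $\hat c=A_n+z_{1-\alpha}\sqrt{B_n}$ defines a confidence region. One can always achieve (2) by swamping the ELR with noise, so the size of $B_n$ is part of the question.

Our first aim is to find how far any such method can go without structural assumptions. Under moment conditions, a calibration with $B_n=2p$ exists whenever $p\to\infty$ and $p\le n^\gamma$ with $\gamma<1$. When $p=\lfloor\kappa n\rfloor$ with $\kappa<1/2$, there are sub-Gaussian classes on which none exists, even if $B_n$ may be as large as $o_p(n^{2-2\varepsilon})$. We know of no earlier lower bound that covers all calibrations of the EL.

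Our second aim is to decide whether the obstruction comes from the dimension or from the EL. We calibrate $T_{nc}$ in proportional dimension under moment conditions and a lower bound on the sample covariance. The closest results assume normal data (Bai and Saranadasa 1996), independent components (Pan and Zhou 2011) or symmetry (Boot and Ligtenberg 2023). Thus the two statistics, which are equivalent in low dimension, differ in whether they can be calibrated at all.

Section 2 states the lower bound, Sect. 3 gives the two calibration methods, and Sect. 4 discusses what remains open. The proofs are in the Appendix.

## 2 Asymptotic results

Let $Y_i=\Sigma^{-1/2}(X_i-\mu_0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\bar Y_S$ for the mean over an index set $S$. The scatter matrix of $S$ is $\sum_{i\in S}(Y_i-\bar Y_S)(Y_i-\bar Y_S)^{\mathsf T}$. We use two conditions, with constants that do not depend on $n$.

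**Condition (C1)** *For every $q\ge1$, $\sup_{|u|=1}\|u^{\mathsf T}Y_1\|_q\le K_q<\infty$.*

**Condition (C2)** *For some $c\in(0,1)$ and all large $n$, the scatter matrix of the first $\lceil(1-c)n\rceil$ observations has smallest eigenvalue greater than $cn$ with probability at least $1-e^{-cn}$.*

Condition (C1) requires no independence among components, no symmetry and no concentration of $|Y_1|$. Condition (C2) holds for normal data if $\limsup p/n<1$ (Davidson and Szarek 2001). It follows from (C1) when $p/n$ is below a constant depending on $K_4$, by applying Oliveira (2016) to differences of pairs of observations.

**Theorem 1** *Fix $\kappa,\varepsilon\in(0,1/2)$ and let $p=\lfloor\kappa n\rfloor$. There are two families of distributions $P_{0,v}$ and $P_{1,v}$ on $\mathbb R^p$, indexed by unit vectors $v$, and numbers $E_{n,0},E_{n,1}=O(n)$, with the following properties.*

*(a) Both families satisfy* (C1) *with $K_q=C\sqrt q$, where $C$ depends only on $\kappa$, and* (C2) *with $c$ depending only on $\kappa$ and $\varepsilon$. Each $P_{0,v}$ is a mixture of two normal distributions.*

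*(b) Under $P_{j,v}$, $\mathrm{EL}_n(\mu_0)=E_{n,j}+O_p(\sqrt n)$ uniformly in $v$. Moreover $E_{n,1}-E_{n,0}\ge2n^{1-\varepsilon}$ for large $n$.*

*(c) The total variation distance between $\int P_{0,v}^{\otimes n}dv$ and $\int P_{1,v}^{\otimes n}dv$ tends to zero, where $dv$ is the uniform distribution on the sphere.*

**Corollary 1** *For these families, every statistic $\hat c$, possibly randomized, satisfies*

$$\inf_vP_{1,v}\{\mathrm{EL}_n(\mu_0)\le\hat c\}\le\sup_vP_{0,v}\{\hat c\ge\mathrm{EL}_n(\mu_0)+n^{1-\varepsilon}\}+o(1).$$

*There are no statistics $A_n,B_n$ for which* (2) *and $B_n=o_p(n^{2-2\varepsilon})$ hold uniformly over both families.*

So a critical value that is accurate to $o_p(n^{1-\varepsilon})$ for the normal mixtures $P_{0,v}$ has coverage tending to zero at some $P_{1,v}$. This applies to every estimated Bartlett factor and every resampling scheme.

The distributions have densities

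$$(1-\pi)\,\phi_p(x)\{1+g(v^{\mathsf T}x)\}+\pi L^{-p}\phi_p\{(x+av/\pi)/L\}.\tag{3}$$

Here $\phi_p$ is the standard normal density, $\pi$ and $a$ are small constants, and $L$ is a large constant. The function $g$ is zero for $P_{0,v}$. For $P_{1,v}$ it is uniformly small and orthogonal to all polynomials up to a degree of order $\log n$. In both cases $\mu_0=-av$.

The sample reveals $v$ mainly through the wide component, and too poorly to expose $g$. The ELR, however, is evaluated at $\mu_0$, so it responds to the shape of the distribution along $v$. Because of the logarithm in (1), this response is not a polynomial, and it does not vanish on $g$.

Hiding a moment-matched law along a random direction is a device of Diakonikolas et al. (2017). Obtaining lower bounds from polynomial approximation goes back to Lepski et al. (1999) and Cai and Low (2011). We evaluate the ELR through a Gaussian variational problem, in the manner of Gordon (1988) and Thrampoulidis et al. (2015).

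## 3 Two new calibration methods

### 3.1 The empirical likelihood below proportional dimension

We cannot evaluate the ELR at $\mu_0$. We can evaluate $\mathrm{EL}_S(\bar X_A)$, the ELR of a subsample $S$ at the mean of a disjoint subsample $A$, and then extrapolate to $|S|=n$ and $|A|=\infty$.

Fix an integer $N\ge1$ and let $m_j=\lfloor n/(j+2)\rfloor$ for $0\le j\le N$. Let $L_{jk}$ be the average of $\min\{\mathrm{EL}_S(\bar X_A),n\}$ over all disjoint $S,A$ with $|S|=m_j$ and $|A|=m_k$. Define

$$\hat E^{(N)}=n\sum_{j,k=0}^N l_j(1/n)\,l_k(0)\,\frac{L_{jk}}{m_j},\qquad l_j(x)=\prod_{i\ne j}\frac{x-1/m_i}{1/m_j-1/m_i}.\tag{4}$$

Extrapolation of resampling estimates was used by Bickel and Yahav (1988). See Koltchinskii (2022) for higher-order bias reduction in growing dimension.

**Theorem 2** *Assume* (C1). *If $p\to\infty$ and $p\le n^\gamma$ for some $\gamma<2N/(2N+1)$, then*

$$(\mathrm{EL}_n(\mu_0)-\hat E^{(N)})/\sqrt{2p}\xrightarrow{\mathcal L}N(0,1).$$

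Every exponent $\gamma<1$ is reached by some fixed $N$. By Theorem 1, the exponent one cannot be reached by any method under (C1) alone.

### 3.2 Hotelling's statistic in proportional dimension

The statistic $T_{nc}$ is the least-squares version of the ELR (Brown and Chen 1998). Define

$$H_{ij}=\frac{1+(X_i-\bar X)^{\mathsf T}S_{nc}^{-1}(X_j-\bar X)}{n},\qquad\theta_i=\frac1{1-H_{ii}},\qquad\omega_i=\theta_i\Big(1-\theta_i+\sum_{j=1}^nH_{ij}\theta_j\Big).$$

With $\bar\omega$ the mean of the $\omega_i$, let

$$\hat E=p+\sum_{i\ne j}\big\{(\theta_i-1)(\theta_j-1)H_{ij}+\theta_i^2\theta_j^2H_{ij}^3\big\},$$

$$\hat V=4\sum_{i=1}^n(\omega_i-\bar\omega)^2+\sum_{i\ne j}\theta_i\theta_jH_{ij}^2(4\omega_i\omega_j-2\theta_i\theta_j).$$

Both are affine invariant and free of $\mu_0$.

**Theorem 3** *Assume* (C1) *and* (C2). *Let $\nu_n=n/\log n$ and let $\zeta\sim N(0,1)$ be independent of the data. Then $\hat V=O_p(n^{1+\eta})$ for every $\eta>0$, and*

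$$\frac{T_{nc}-\hat E+\sqrt{\nu_n}\,\zeta}{(\hat V+\nu_n)^{1/2}}\xrightarrow{\mathcal L}N(0,1).$$

*If $\hat V/n$ is bounded away from zero in probability, the same holds with $\nu_n=0$.*

The theorem is intended for $p$ of order $n$, and it applies to both families of Theorem 1. The randomization only guards against $\hat V=o_p(n)$. If the leverages $H_{ii}$ all equal $h=(p+1)/n$, then $\hat V=2nh/(1-h)^3$, which is the normal-theory value.

Informally, when the leverages are small, the two sums in $\hat E$ are close to $(p^2+\alpha^{kii}\alpha^{kjj})/n$ and $\alpha^{ijk}\alpha^{ijk}/n$. Here $\alpha^{ijk}$ are the third moments of $Y_1$, and repeated indices are summed. These are the leading corrections of Liu et al. (2013), so $\hat E$ extends their formula to all orders in $p/n$. The proof uses leave-out arguments, as do El Karoui et al. (2013) and Anatolyev and Sølvsten (2023) in regression.

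## 4 Discussion

Theorem 1 concerns a single critical value used for all $\mu$, as an EL region requires. It says nothing about tests whose critical value is recomputed from the hypothesized mean. It is also a worst-case statement: within the normal family, for example, the ELR is pivotal and can be simulated.

The constants in Theorem 1 depend on $\kappa$. We have not settled the case of fixed constants and very small $\kappa$, nor the range between $n^{1-o(1)}$ and $o(n)$. All our results are asymptotic, and we report no simulations. The weights in (4) grow quickly with $N$, so the finite-sample value of that method remains to be studied.

## 5 Appendix

### 5.1 Appendix A: Proof of Theorem 1

Let $U,Z$ be independent standard normal variables. Choose $\pi\in(0,\kappa/2]$, $a>0$ and $M>0$, depending only on $\kappa$, such that

$$(1-\pi)e^{-a^2}>2\kappa,\qquad\|Z1\{Z>M\}\|_2\le\sqrt\kappa/4.$$

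Let $L>\max\{1,a/\pi,8M/\sqrt{\kappa\pi}\}$ be a constant. Consider (3) with $\|g\|_\infty\le1$ and $\mathrm Eg(U)=\mathrm EUg(U)=0$.

Let $s\in\{1,L\}$ be the scale of the component from which $X$ is drawn, and put $W=v^{\mathsf T}(X-\mu_0)$. The part of $X-\mu_0$ orthogonal to $v$ is $s$ times a standard normal vector independent of $(s,W)$. Let $Q_g$ be the law of $(s,W,Z)$, with $Z$ independent of $(s,W)$. Under $Q_0$ we may write

$$W=sU+a-(a/\pi)1\{s=L\}.$$

For a law $Q$ of $(s,W,Z)$ and $k>0$, define the convex program

$$e(Q,k)=\inf\big\{Q(w-1-\log w):\ w>0,\ Q(wW)=0,\ Q(swZ)\ge\sqrt k\,Q(s^2w^2)^{1/2}\big\},\tag{5}$$

where $w$ ranges over $L^2(Q)$. For $t>0$ let

$$f(x,t)=\min_{w>0}\{w-1-\log w+xw+tw^2/2\}.$$

The minimizer is $w(x,t)=[\{(1+x)^2+4t\}^{1/2}-(1+x)]/(2t)$. With $\chi=w^2/(1+tw^2)\in(0,1/t)$, we have $f_x=w$, $f_t=w^2/2$, $w_x=-\chi$ and $w_t=-\chi w$. For $\vartheta=(m,\sigma,\tau)$ put

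$$\Psi(\vartheta;Q,k)=Qf(mW-\sigma sZ,\tau s^2)+k\sigma^2/(2\tau).$$

At a stationary point with $\sigma,\tau>0$, the function $w=w(mW-\sigma sZ,\tau s^2)$ satisfies

$$Q(wW)=0,\qquad Q(swZ)=k\sigma/\tau,\qquad Q(s^2w^2)=k\sigma^2/\tau^2.\tag{6}$$

These are the Karush–Kuhn–Tucker conditions for (5), with multipliers $m$ and $\sigma$. By convexity $w$ is optimal, and substitution shows that the stationary value of $\Psi$ is $e(Q,k)$.

**Lemma 1** *The function $\Psi(\cdot;Q_0,\kappa)$ has a stationary point $\vartheta_*=(m,\sigma,\tau)$ with $\sigma,\tau>0$, nonsingular Hessian, and $m/\sigma\ge a/(8M)$.*

*Proof* The function $e^{-aU}Z_+1\{s=1\}$ meets the equality constraint in (5). For it, $\{\mathrm E(swZ)/\|sw\|_2\}^2=(1-\pi)e^{-a^2}/2>\kappa$. Since $\mathrm EW=0$, adding a small positive constant gives a strictly feasible point with finite objective.

Every feasible $w$ satisfies

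$$\sqrt\kappa\|sw\|_2\le\mathrm E(swZ)\le M\,\mathrm Ew+\big(\sqrt\kappa/4+\sqrt{\pi/2}\big)\|sw\|_2,$$

and hence

$$\sqrt\kappa\|sw\|_2\le4M\,\mathrm Ew.\tag{7}$$

The objective controls $\mathrm Ew$, so a minimizing sequence is bounded in $L^2$. By convexity and Fatou's lemma a minimizer $w$ exists.

There is a strictly feasible point, and $\mathrm E(wW)$ takes both signs on the domain of the objective. Hence Lagrange multipliers $m\in\mathbb R$ and $\sigma\ge0$ exist. Varying $w$ by bounded multiples of itself gives

$$1/w=1+mW-\sigma sZ+\tau s^2w,\qquad\tau=\sigma\sqrt\kappa/\|sw\|_2.$$

If $\sigma=0$, positivity forces $m=0$ and $w=1$, which is infeasible. So $\sigma>0$, the inequality constraint is active, and (6) holds. Multiplying the last display by $w$ and taking expectations gives $\mathrm Ew=1$.

The Hessian is the quadratic form

$$-\mathrm E\{\chi(d_1W-d_2sZ+d_3s^2w)^2\}+(\kappa/\tau)(d_2-\sigma d_3/\tau)^2.$$

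It is negative definite on the plane $d_2=\sigma d_3/\tau$, because $W$, $sZ$ and $s^2w$ are linearly independent. At $d=(0,0,1)$ it equals $\mathrm E\{s^2w^2(1/\tau-s^2\chi)\}>0$, by (6). It is therefore nonsingular.

Finally, Gaussian integration by parts in $U$ and $Z$ turns the two constraints into

$$m\,\mathrm E(s^2\chi)=a-(a/\pi)\mathrm E(w1\{s=L\}),\qquad\sigma\,\mathrm E(s^2\chi)=\sqrt\kappa\|sw\|_2.$$

By (7), the second quantity is at most $4M$. Also $\mathrm E(w1\{s=L\})\le\sqrt\pi\|sw\|_2/L\le\pi/2$, so the first is at least $a/2$. $\square$

From now on $(m,\sigma,\tau)=\vartheta_*$ and $F(u)=\mathrm Ef(m(u+a)-\sigma Z,\tau)$.

**Proposition 1** *If $g=g_n$ satisfies $\|g\|_\infty\to0$, then under* (3)

$$\mathrm{EL}_n(\mu_0)=2n\,e(Q_g,\kappa)+O_p(\sqrt n),$$

$$e(Q_g,\kappa)=e(Q_0,\kappa)+(1-\pi)\mathrm E\{g(U)F(U)\}+O(\|g\|_\infty^2).$$

*Proof* Let $\mathbf Z=(Z_1,\dots,Z_n)$ be an auxiliary standard normal vector, and let $Q_n$ be the empirical law of $(s_i,W_i,Z_i)$. Near $\vartheta_*$, the integrand in $\Psi$ and its first three derivatives are bounded by a polynomial in $(W,Z)$. Hence $\Psi(\cdot;Q_g,\kappa)$ converges to $\Psi(\cdot;Q_0,\kappa)$ in $C^2$ on a ball around $\vartheta_*$. So does $\Psi(\cdot;Q_n,\kappa+t/\sqrt n)$, in probability, for each fixed real $t$.

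By Lemma 1 and the inverse function theorem, any two functions $\Psi_1,\Psi_2$ close enough to this limit have stationary points $\vartheta_1,\vartheta_2$ near $\vartheta_*$, and

$$\Psi_2(\vartheta_2)=\Psi_2(\vartheta_1)+O(|\nabla\Psi_2(\vartheta_1)|^2).$$

Applied to $Q_0$ and $Q_g$, this gives the second assertion. Applied to $Q_g$ and $Q_n$, with Chebyshev's inequality at $\vartheta_1$, it gives

$$e(Q_n,\kappa+t/\sqrt n)=e(Q_g,\kappa)+O_p(n^{-1/2}).\tag{8}$$

Given the $(s_i,W_i)$, consider the closed convex cone

$$\mathcal C_x=\Big\{(s_iw_i)_{i\le n}:\ w_i\ge0,\ \sum_iw_iW_i=0,\ \Big(\prod_iw_i\Big)^{1/n}\ge e^{-x}n^{-1}\sum_iw_i\Big\}.$$

Then $\mathrm{EL}_n(\mu_0)\le2nx$ if and only if $\mathcal C_x$ contains a nonzero vector of the null space $\mathcal N$ of an independent $(p-1)\times n$ standard normal matrix.

Let $\Pi_x$ be the projection onto $\mathcal C_x$, and let $D_x=\mathrm E_{\mathbf Z}|\Pi_x\mathbf Z|^2$. Put $b_\eta=\{8n\log(4/\eta)\}^{1/2}$. Theorem I of Amelunxen et al. (2014) states that $P(\mathcal C_x\cap\mathcal N\ne\{0\})$ is at least $1-\eta$ if $D_x\ge p-1+b_\eta$, and at most $\eta$ if $D_x\le p-1-b_\eta$.

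By the Gaussian Poincaré inequality, $|\Pi_x\mathbf Z|^2$ has conditional variance at most $4n$. Also $|\Pi_x\mathbf Z|=\max\{y^{\mathsf T}\mathbf Z:y\in\mathcal C_x,|y|\le1\}$. Optimizing the scale of $w$ in (5) therefore shows that

$$|\Pi_x\mathbf Z|^2\ge nk\iff e(Q_n,k)\le x.$$

Fix $\eta$, take $t$ large, and then take $x=e(Q_g,\kappa)+C/\sqrt n$ with $C$ large. By (8) and Chebyshev's inequality, $D_x\ge\kappa n+t\sqrt n/2$ with probability at least $1-2\eta$. Thus $\mathrm{EL}_n(\mu_0)\le2nx$ with probability at least $1-3\eta$. Replacing $t,C$ by $-t,-C$ gives the matching lower bound. $\square$

**Lemma 2** *There is $b\in(0,1)$, depending on $\kappa$ but not on $L$, with the following property. For all large $K$, some $g_K$ with $\|g_K\|_\infty\le1$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $K$, and satisfies $\mathrm E\{g_K(U)F(U)\}\ge(2b)^K$.*

*Proof* Constants $c,C$ in this proof may depend on $L$. Put $r=(m^2+\sigma^2)^{1/2}$ and $\rho=m/r$. By Lemma 1, $\rho\ge\rho_0=a/(a^2+64M^2)^{1/2}$. Let

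$$y(z)=\{(z+z_0)^2+4\tau/r^2\}^{1/2},\qquad z_0=(1+ma)/r,$$

and let $y_k$ be its coefficients in the orthonormal Hermite basis $h_k$. The formula for $w(x,t)$, Gaussian integration by parts and Mehler's formula give

$$\sqrt{k+1}\,\mathrm E(Fh_{k+1})=\mathrm E(F'h_k)=\frac{mr}{2\tau}\rho^ky_k,\qquad k\ge2.$$

The function $y$ solves $\{(z+z_0)^2+4\tau/r^2\}y'=(z+z_0)y$. Take the $k$th coefficient of this equation, using $h_k'=\sqrt kh_{k-1}$ and $zh_k=\sqrt{k+1}h_{k+1}+\sqrt kh_{k-1}$. After division by $k^{3/2}$,

$$y_{k-1}+2y_{k+1}+y_{k+3}=O(k^{-1/2})\max_{k-1\le j\le k+3}|y_j|.$$

Hence $y_k^*=\max_{k\le j\le k+3}|y_j|$ satisfies $y^*_{k-1}\le4y^*_k$ for large $k$. As $y$ is not a polynomial, $y_k^*\ge c4^{-k}$ for large $k$. So for each large $K$, some $k\in[K,K+4]$ has $|\mathrm E(Fh_k)|\ge c(\rho_0/5)^K$.

Let $P$ be a best $L^1$ approximation to $F$ of degree less than $K$, with error $d_K$. Hypercontractivity gives $\|h_k\|_4\le3^{k/2}$ and $\|P\|_2\le3^K\|P\|_1\le2\cdot3^K\|F\|_1$. By Hölder's inequality,

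$$|\mathrm E(Fh_k)|=|\mathrm E\{(F-P)h_k\}|\le d_K^{1/2}\|F-P\|_2^{1/2}\|h_k\|_4\le C3^Kd_K^{1/2}.$$

Thus $d_K\ge(\rho_0/16)^{2K}$ for large $K$. The Hahn–Banach theorem provides $g_K$ with $\mathrm E(g_KF)=d_K$. Take $b=\rho_0^2/512$. $\square$

Now set

$$K=\Big\lfloor\frac{\varepsilon\log n}{2\log(1/b)}\Big\rfloor,\qquad\beta=b^K,\qquad t_0=b^{4/\varepsilon}.$$

Then $\beta\to0$, $\beta^2\ge n^{-\varepsilon}$ and $nt_0^K\to0$. Since $b$ does not depend on $L$, we may fix $L$ so large that $2a/(\pi L)<\kappa t_0^2/4$. Let $P_{0,v}$ and $P_{1,v}$ be (3) with $g=0$ and $g=\beta g_K$.

**Proposition 2** *Assertion (c) of Theorem 1 holds.*

*Proof* Reveal all the $s_i$ and the observations with $s_i=L$. Their joint law with $v$ is the same under both mixtures. Let $\xi$ be the sum of these observations. Then $|\xi|\le2Ln$ with probability tending to one.

The posterior density of $v$ is proportional to $\exp\{-av^{\mathsf T}\xi/(\pi L^2)\}$. By Jensen's inequality its normalizing constant is at least one. On the above event, the density is therefore at most $\exp\{2an/(\pi L)\}\le\exp(n\kappa t_0^2/4)$.

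The other $n_1$ observations are standard normal under the first mixture. Under the second, their likelihood ratio is the posterior mean of $\prod_i\{1+g(v^{\mathsf T}X_i)\}$. Let $v,v'$ be independent posterior draws. The second moment of the ratio is

$$\mathrm E\Big[1+\sum_{k\ge K}\{\mathrm E(gh_k)\}^2(v^{\mathsf T}v')^k\Big]^{n_1}\le\mathrm E\exp(n\beta^2|v^{\mathsf T}v'|^K).$$

The set $\{v':|v^{\mathsf T}v'|>t_0\}$ has uniform measure at most $2e^{-pt_0^2/2}$. So the second moment is at most

$$\exp(nt_0^K)+2\exp(n\beta^2+n\kappa t_0^2/4-pt_0^2/2)\to1.$$

The conditional chi-square divergence tends to zero, and hence so does the total variation distance. $\square$

*Proof of Theorem 1* The law of the ELR does not depend on $v$. By Proposition 1 and Lemma 2, for large $n$,

$$e(Q_g,\kappa)-e(Q_0,\kappa)\ge\{(1-\pi)2^K-C\}\beta^2\ge n^{-\varepsilon}.$$

This proves (b).

For (a), note that $\pi L^2I\preceq\Sigma\preceq CL^2I$ and $\|u^{\mathsf T}(X-\mu_0)\|_q\le CL\sqrt q$ for unit $u$. This gives (C1). Next, (3) contains $N(0,I)$ as a mixture component of weight $(1-\pi)(1-\beta)$, which exceeds $2\kappa$ for large $n$. If $c$ is small, at least $3p/2$ of the first $\lceil(1-c)n\rceil$ observations come from this component, except with exponentially small probability. With a similar exception, their scatter matrix has smallest eigenvalue of order $n$ (Davidson and Szarek 2001). Adding observations only increases a scatter matrix, so (C2) holds. $\square$

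*Proof of Corollary 1* Let $\mathcal E=\{\hat c\ge E_{n,1}-n^{1-\varepsilon}/2\}$. By (b), up to events of vanishing probability, coverage implies $\mathcal E$ under $P_{1,v}$, and $\mathcal E$ implies $\hat c\ge\mathrm{EL}_n(\mu_0)+n^{1-\varepsilon}$ under $P_{0,v}$. By (c), the probabilities of $\mathcal E$ under the two mixtures differ by $o(1)$. This proves the inequality.

A calibration as described would give $A_n=E_{n,j}+o_p(n^{1-\varepsilon})$ under the $j$th mixture. It would then separate the mixtures, contrary to (c). $\square$

### 5.2 Appendix B: Proof of Theorem 2

By affine invariance we work with the $Y_i$. Write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $P(|\xi|>n^\eta a_n)=O(n^{-D})$ for all $\eta,D>0$. Such bounds can be multiplied, and summed or maximized over polynomially many indices. If all $L^q$ norms of $\xi$ are $O(n^C)$ for a fixed $C$, the bound passes to these norms and to conditional expectations. We take expectations only of such variables.

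By (C1), $|Y_i|\prec\sqrt p$ and $|\bar Y_S|\prec(p/|S|)^{1/2}$. Also $v^{\mathsf T}Y_i\prec a_n$ whenever $v$ is independent of $Y_i$ and $|v|\prec a_n$.

Fix a small $\eta_0>0$ and let $m_*=\lceil pn^{\eta_0}\rceil$. Take disjoint $S,A$ of sizes $m,r\in[m_*,n]$. We also allow $r=\infty$, meaning $\bar Y_A=0$. Put $\psi=p/m+p/r$ and $Z_i=Y_i-\bar Y_A$ for $i\in S$, with mean $\bar Z$. Truncation and the matrix Bernstein inequality (Tropp 2012) give

$$\Big\|m^{-1}\sum_{i\in S}Z_iZ_i^{\mathsf T}-I\Big\|\prec\sqrt\psi,\qquad|\bar Z|\prec\sqrt\psi.\tag{9}$$

Following the pseudo-logarithm of Owen (2001), let $\ell$ be the $C^2$ function that equals $\log(1+x)$ on $[-1/2,1/2]$ and is quadratic on each side. Let $\hat\lambda$ maximize $f(\lambda)=m^{-1}\sum_{i\in S}\ell(\lambda^{\mathsf T}Z_i)$, and put $L^*_{m,r}=2mf(\hat\lambda)$. Then $0\le L^*_{m,r}\le Cm$.

**Lemma 3** *We have $\max_i|\hat\lambda^{\mathsf T}Z_i|\prec\sqrt\psi$. If $m$ is of order $n$, and $r$ is of order $n$ or infinite, then $\mathrm{Var}(L^*_{m,r}-m|\bar Z|^2)\prec p^2/n$.*

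*Proof* By (9), $f$ is strongly concave and $|\hat\lambda|\prec\sqrt\psi$. For $i\in S\cup A$, let a tilde denote quantities computed with $Y_i$ replaced by zero. Then $|\tilde\lambda|\prec\sqrt\psi$ and, by independence, $\tilde\lambda^{\mathsf T}Y_i\prec\sqrt\psi$.

The replacement moves one $Z_j$ by $Y_i$ if $i\in S$, and every $Z_j$ by $Y_i/r$ if $i\in A$. In both cases

$$|\nabla f(\tilde\lambda)|=|\nabla f(\tilde\lambda)-\nabla\tilde f(\tilde\lambda)|\prec\psi/\sqrt p.$$

Hence $|\hat\lambda-\tilde\lambda|\prec\psi/\sqrt p$ and $f(\hat\lambda)-f(\tilde\lambda)\prec\psi^2/p$. The first assertion follows, and also $\max_j|\tilde\lambda^{\mathsf T}Z_j|\prec\sqrt\psi$.

The score equation now reads $\bar Z=m^{-1}\sum_jZ_jZ_j^{\mathsf T}\hat\lambda/(1+\hat\lambda^{\mathsf T}Z_j)$, so $|\hat\lambda-\bar Z|\prec\psi$. Write $\tilde Z$ for the mean after the replacement. Then $|\tilde\lambda-\tilde Z|\prec\psi$ as well, and

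$$f(\tilde\lambda)-\tilde f(\tilde\lambda)=\tilde\lambda^{\mathsf T}(\bar Z-\tilde Z)\{1+O_\prec(\sqrt\psi)\}.$$

For the stated sizes, $m(\bar Z-\tilde Z)$ is a bounded multiple of $Y_i$. So the replacement changes $L^*_{m,r}-m|\bar Z|^2$ by

$$2m(\tilde\lambda-\tilde Z)^{\mathsf T}(\bar Z-\tilde Z)+O_\prec(p/n)\prec p/n,$$

again by independence. The Efron–Stein inequality completes the proof. $\square$

**Lemma 4** *For each $d$ there is a polynomial $G$, with degree bounded in terms of $d$ and coefficients free of $m$ and $r$, such that $\mathrm EL^*_{m,r}/m=G(1/m,1/r)+O_\prec(\psi^{d/2})$.*

*Proof* Define $f_d$ like $f$, using the Taylor polynomial of $\log(1+x)$ of degree $d+1$. Let $\Phi(\lambda)=\lambda+\nabla f_d(\lambda)$, $\lambda_0=0$ and $\lambda_{k+1}=\Phi(\lambda_k)$. Call $\lambda$ small if $\max_j|\lambda^{\mathsf T}Z_j|\prec\sqrt\psi$. By (9), $\Phi$ has Lipschitz constant $O_\prec(\sqrt\psi)$ on segments between small points.

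We claim that $|\lambda_k|\prec\sqrt\psi$ and $|\lambda_k-\tilde\lambda_k|\prec\psi/\sqrt p$ for each replaced index $i\in S$. If this holds at step $k$, then $\lambda_k$ and all the $\tilde\lambda_k$ are small, as in Lemma 3. Since $\Phi(0)=\bar Z$ and $|(\Phi-\tilde\Phi)(\tilde\lambda_k)|\prec\sqrt p/m$, it holds at step $k+1$.

The point $\hat\lambda$ is small and $|\Phi(\hat\lambda)-\hat\lambda|\prec\psi^{d/2}$. Contraction gives $|\lambda_d-\hat\lambda|\prec\psi^{d/2}$, and so $f_d(\lambda_d)-f(\hat\lambda)\prec\psi^{d/2}$.

Finally, $f_d(\lambda_d)$ is a polynomial of bounded degree in $\bar Y_A$ and the sample moments of $S$. The expectation of a product of sample means of $m$ i.i.d. observations is a polynomial in $1/m$. Thus $2\mathrm Ef_d(\lambda_d)$ has the required form. $\square$

*Proof of Theorem 2* By Lemma 3, each term averaged in $L_{jk}$ equals the corresponding $L^*$ with probability $1-O(n^{-D})$. Both are $O(n)$, so we may substitute $L^*$ in (4) with negligible error in $L^1$. Likewise $\mathrm{EL}_n(\mu_0)=L^*_{n,\infty}$ with probability tending to one.

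By Lemma 4, $G$ is bounded on any fixed grid of points $(1/(jm_*),1/(km_*))$. Interpolation on such a grid shows that

$$G(x,y)=\sum_{j,k}G_{jk}(m_*x)^j(m_*y)^k$$

with bounded $G_{jk}$. The weights in (4) are bounded and reproduce every monomial with $j+k\le N$. Hence

$$\mathrm E\hat E^{(N)}-\mathrm EL^*_{n,\infty}\prec n(m_*/n)^{N+1}+n(p/n)^{d/2}.$$

This is $o(\sqrt p)$ for small $\eta_0$ and large $d$, because $\gamma(N+1/2)<N$.

The average of $|\bar Y_S-\bar Y_A|^2$ over all splits is $(1/m+1/r)\sum_i|Y_i-\bar Y|^2/(n-1)$. Multiplied by $m$, it has variance $O(p^2/n)$. With Lemma 3, this gives $\mathrm{Var}(\hat E^{(N)})\prec p^2/n$. Using Lemma 3 once more, for $L^*_{n,\infty}$, we obtain

$$\mathrm{EL}_n(\mu_0)-\hat E^{(N)}=n|\bar Y|^2-p+o_p(\sqrt p)=n^{-1}\sum_{i\ne j}Y_i^{\mathsf T}Y_j+o_p(\sqrt p).$$

By Theorem 1 of Hall (1984), this degenerate U-statistic is asymptotically $N(0,2p)$ if $\{p+n^{-1}\mathrm E(Y_1^{\mathsf T}Y_2)^4\}/p^2\to0$. That holds by (C1). $\square$

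### 5.3 Appendix C: Proof of Theorem 3

Extend the $Y_i$ to an infinite i.i.d. sequence, and let $S$ range over index sets with $|S|-n$ bounded. For a statistic $F=F_S$ and $k\notin S$, write $\Delta_kF=F_{S\cup\{k\}}-F_S$. Write $F_{-i}$ and $F_{-ij}$ for its values on $\{1,\dots,n\}$ with those indices removed. The symbol $\mathrm E_i$ integrates over $Y_i$ only. Bessel's inequality gives $|\mathrm E_i(\xi Y_i)|^2\le\mathrm E_i\xi^2$.

Let $R=R_S$ be the inverse scatter matrix, set to zero if the smallest eigenvalue is at most $cn$. By (C2), this exception has exponentially small probability, and we ignore it in algebraic identities. For distinct $i,j,k\notin S$ put

$$e_k=Y_k-\bar Y_S,\qquad\theta_k=1+|S|^{-1}+e_k^{\mathsf T}Re_k,\qquad r_{ij}=Y_i^{\mathsf T}RY_j.$$

For $j\in S$, $\theta_j$ is computed from $S\setminus\{j\}$. This agrees with Sect. 3.2. Since $\|R\|\le1/(cn)$, the Sherman–Morrison formula gives

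$$\Delta_kR=-Re_ke_k^{\mathsf T}R/\theta_k,\qquad1\le\theta_i\prec1,\qquad r_{ij}\prec n^{-1/2},\qquad\Delta_kr_{ij},\ \Delta_k\theta_i\prec n^{-1}.\tag{10}$$

For a vector statistic $z$, let $\delta(z)=\sum_{i=1}^nY_i^{\mathsf T}z_{-i}$. Terms linear in some $Y_i$ have mean zero, so

$$\mathrm E\delta(z)^2=\sum_i\mathrm E|z_{-i}|^2+\sum_{i\ne j}\mathrm E\{(Y_i^{\mathsf T}\Delta_jz_{-ij})(Y_j^{\mathsf T}\Delta_iz_{-ij})\}\le n\mathrm E|z_{-1}|^2+n^2\mathrm E|\Delta_2z_{-12}|^2.\tag{11}$$

With $D_j=Y_j-\bar Y_S$, define

$$g=R\sum_{j\in S}Y_j,\qquad b=R\sum_{j\in S}\theta_jD_j,\qquad u=\sum_{j\in S}R_{S\setminus\{j\}}Y_j,\qquad h=u-2b.$$

The vector $b$ is the slope in the least-squares regression of $\theta_j$ on $(1,Y_j)$. For any numbers $t_j$,

$$\Big|R\sum_jt_jD_j\Big|^2\le\|R\|\sum_jt_j^2.\tag{12}$$

In particular $|b|\prec1$. Also $|g|\prec1$.

**Lemma 5** *We have $u=g+b+O_\prec(n^{-1})$ and $Y_i^{\mathsf T}R_{-ij}Y_j=\theta_i\theta_jH_{ij}+O_\prec(n^{-1})$. Moreover $T_{nc}-\hat E=\delta(h)+O_p(n^\eta)$ for every $\eta>0$.*

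*Proof* Take $S=\{1,\dots,n\}$; other sizes are treated identically. Let $N$ be the inverse of the $\{i,j\}$ block of $I-H$. The standard deletion formulas are

$$R_{-j}=R+\theta_jRD_jD_j^{\mathsf T}R,\qquad R_{-ij}=R+R(D_i,D_j)N(D_i,D_j)^{\mathsf T}R,$$

$$N_{12}=(n-2)^{-1}+(Y_i-\bar Y_{-ij})^{\mathsf T}R_{-ij}(Y_j-\bar Y_{-ij}).$$

As $N\succeq I$, we get $|H_{ij}|\le|N_{12}|\prec n^{-1/2}$. Put $x=\theta_i\theta_jH_{ij}^2\prec n^{-1}$. Direct inversion gives

$$B:=N-\mathrm{diag}(\theta_i,\theta_j)=\frac1{1-x}\begin{pmatrix}\theta_ix&\theta_i\theta_jH_{ij}\\ \theta_i\theta_jH_{ij}&\theta_jx\end{pmatrix}.$$

Comparing the two expressions for $N_{12}$ proves the second assertion.

For all $i,j$ we have $Y_i^{\mathsf T}RD_j=H_{ij}+y_j$, where $y_j=\bar Y^{\mathsf T}RD_j-1/n$. From $RD_j=R_{-j}e_j/\theta_j$ and $\bar Y=\bar Y_{-j}+e_j/n$, we get $y_j\prec n^{-1}$. Therefore $u-g=R\sum_j(\theta_j-1+\theta_jy_j)D_j$. The first assertion follows from (12) and $\sum_jD_j=0$.

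Now split $T_{nc}=\sum_{i,j}Y_i^{\mathsf T}RY_j$ as

$$\sum_iY_i^{\mathsf T}RY_i+\delta(2g-u)+\sum_{i\ne j}Y_i^{\mathsf T}(R-R_{-i}-R_{-j}+R_{-ij})Y_j.$$

The first term is $p+O_\prec(1)$. The second is $\delta(h)+O_p(n^\eta)$, by (11) applied to $2g-u-h=O_\prec(n^{-1})$. The $(i,j)$ summand of the third is

$$(H_{ii}+y_i,\ H_{ij}+y_j)\,B\,(H_{ij}+y_i,\ H_{jj}+y_j)^{\mathsf T}.$$

Using $\theta_iH_{ii}=\theta_i-1$, this equals

$$(\theta_i-1+\theta_iy_i)(\theta_j-1+\theta_jy_j)H_{ij}+\theta_i^2\theta_j^2H_{ij}^3+O_\prec(n^{-2}).$$

The off-diagonal part of $H$ has norm at most two, so the terms containing $y_i$ or $y_j$ sum to $O_\prec(1)$. $\square$

Let $\bar\theta$ be the mean of $\theta_j$ over $S$. For $z\in\{u,b\}$ and $k\notin S$, define

$$x^b=\bar\theta-\bar Y_S^{\mathsf T}b,\qquad x^u=\bar\theta-1-\bar Y_S^{\mathsf T}u,\qquad c_k^z=1-(x^z+Y_k^{\mathsf T}z)/\theta_k.$$

**Lemma 6** *Let $z\in\{u,b\}$. Then $\Delta_kz=c_k^zRY_k+O_\prec(n^{-1})$, so $|\Delta_kz|\prec n^{-1/2}$. If $v$ is independent of $Y_k$ and $|v|\prec1$, then*

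$$v^{\mathsf T}\Delta_kz,\quad\Delta_kx^z,\quad\Delta_kc_i^z+Y_i^{\mathsf T}\Delta_kz/\theta_i,\quad|\Delta_k\Delta_iz|\ \prec\ n^{-1}.\tag{13}$$

*Also $\omega_i=x^b_{-i}+Y_i^{\mathsf T}b_{-i}+O_\prec(n^{-1/2})$.*

*Proof* By (10), $\Delta_kg=Re_k(1-e_k^{\mathsf T}g)/\theta_k+O_\prec(n^{-1})$.

For $b$, first update the responses $\theta_j$, $j\in S$, to their values in $S\cup\{k\}$. By (10) and (12), this moves $b$ and $\bar\theta$ by $O_\prec(n^{-1})$. Then add the point $k$. The slope moves by $Re_k$ times the fitted residual of that point, and this residual is

$$(\theta_k-\bar\theta-e_k^{\mathsf T}b)/\theta_k+O_\prec(n^{-1/2})=c_k^b+O_\prec(n^{-1/2}).$$

Since $R\bar Y_S\prec n^{-1}$, the expansion of $\Delta_kb$ follows. That of $\Delta_ku$ then follows from Lemma 5. In the full sample, the residual of point $i$ is $1-\omega_i/\theta_i$, which gives the last assertion.

The four bounds in (13) follow in order. The first uses $v^{\mathsf T}RY_k\prec n^{-1}$. The next two follow from the first, (10) and the definitions. For the last, apply $\Delta_k$ to $c_i^zRY_i$, using $\Delta_kc_i^z\prec n^{-1/2}$ and $|(\Delta_kR)Y_i|\prec n^{-1}$. $\square$

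For fixed linear combinations $c,c'$ of $1$, $c^u$ and $c^b$, define the symmetric bilinear form

$$\Lambda(c,c')=n\,\mathrm E_i\mathrm E_j(r_{ij}^2c_ic_j').$$

**Lemma 7** *Let $z$ be a fixed linear combination of $u$ and $b$. Up to errors with $L^2$ norm $O_\prec(n^{-1/4})$,*

$$n^{-1}\sum_i(Y_i^{\mathsf T}z_{-i})^2=\mathrm E|z|^2,\qquad n^{-1}\sum_{i\ne j}r_{ij}^2c_ic_j'=\mathrm E\Lambda(c,c'),\tag{14}$$

*where the $(i,j)$ term uses $S=\{1,\dots,n\}\setminus\{i,j\}$. Up to errors $O_\prec(n^{-1/2})$,*

$$\mathrm E\Lambda(c^u,c')=\mathrm E\Lambda(1,c'),\qquad\mathrm E|u|^2=\mathrm E\Lambda(1,1),\qquad\mathrm E(u^{\mathsf T}b)=\mathrm E\Lambda(1,c^b).\tag{15}$$

*Proof* Put $\varpi_i=n\mathrm E_j(r_{ij}^2c_j')\prec1$. By (10) and (13), for some fixed combination $z'$ of $u$ and $b$,

$$\Delta_k\varpi_i=-\frac{2n}{\theta_k}(Y_i^{\mathsf T}Re_k)\,e_k^{\mathsf T}R\,\mathrm E_j(r_{ij}c_j'Y_j)-(\Delta_kz')^{\mathsf T}\mathrm E_j(nr_{ij}^2Y_j/\theta_j)+O_\prec(n^{-1}).$$

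The two conditional expectations do not involve $Y_k$. By Bessel's inequality their norms are $O_\prec(n^{-1/2})$ and $O_\prec(1)$. Hence $\Delta_k\varpi_i\prec n^{-1}$.

The same argument for $\Lambda=\mathrm E_i(c_i\varpi_i)$ gives $\Delta_k\Lambda\prec n^{-1}$, and (13) gives $\Delta_k|z|^2\prec n^{-1}$. By the Efron–Stein inequality, $\Lambda$, $|z|^2$ and $x^u$ have variances $O_\prec(n^{-1})$. Their means change by $O_\prec(n^{-1})$ when $|S|$ changes by one.

Let $\psi_{ij}=nr_{ij}^2c_ic_j'-\Lambda_{-ij}$. Then $\psi_{ij}\prec1$ and $\mathrm E_i\mathrm E_j\psi_{ij}=0$. Deleting two further observations $k,l$ changes $\psi_{ij}$ by $O_\prec(n^{-1/2})$. So $\mathrm E(\psi_{ij}\psi_{kl})\prec n^{-1/2}$ for disjoint pairs. This proves the second part of (14), and the first is proved in the same way.

For any vector statistic $y$,

$$\mathrm E(u^{\mathsf T}y)=\sum_{j\in S}\mathrm E\big(Y_j^{\mathsf T}R_{S\setminus\{j\}}\Delta_jy_{S\setminus\{j\}}\big).\tag{16}$$

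Taking $y=\bar Y_S$ gives $\mathrm E(u^{\mathsf T}\bar Y_S)=\mathrm E\,\mathrm{tr}R_{S\setminus\{j\}}=\mathrm E\bar\theta-1+O(n^{-1})$. Hence $\|x^u\|_2\prec n^{-1/2}$.

Next take $y=\mathrm E_i(Y_i\varpi_i/\theta_i)$. Bessel's inequality gives $|\Delta_ky|\prec n^{-1}$, so $\mathrm E(u^{\mathsf T}y)\prec n^{-1/2}$. Since

$$\Lambda(1-c^u,c')=x^u\,\mathrm E_i(\varpi_i/\theta_i)+u^{\mathsf T}y,$$

the first part of (15) follows. The other two follow from (16) with $y=u$ and $y=b$, using Lemma 6, the first part, and $\mathrm E_ir_{ij}^2=Y_j^{\mathsf T}R^2Y_j$. $\square$

*Proof of Theorem 3* Let $G=\delta(h)$ and $\sigma_n^2=\mathrm EG^2$. By (11), $\sigma_n^2\prec n$. Put $\xi_j=Y_j^{\mathsf T}h_{-j}$ and $a_{ij}=Y_i^{\mathsf T}\Delta_jh_{-ij}$. By Lemma 6, $a_{ij}=r_{ij}(c_j^u-2c_j^b)+O_\prec(n^{-1})$, because the remainder vector there does not involve $Y_i$. By (11) and (14),

$$W=\sum_j\xi_j^2+\sum_{i\ne j}a_{ij}a_{ji}\quad\text{satisfies}\quad\|W-\sigma_n^2\|_2\prec n^{3/4}.$$

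By (15), up to $O_\prec(n^{-1/2})$,

$$\begin{aligned}\sigma_n^2/n&=\mathrm E|u-2b|^2+\mathrm E\Lambda(1-2c^b,1-2c^b)\\&=4\mathrm E|b|^2+4\mathrm E\Lambda(1-c^b,1-c^b)-2\mathrm E\Lambda(1,1).\end{aligned}$$

On the other hand, Lemmas 5 and 6 give

$$\hat V=4\sum_i(Y_i^{\mathsf T}b_{-i})^2-\frac4n\delta(b)^2+\sum_{i\ne j}r_{ij}^2\{4(1-c_i^b)(1-c_j^b)-2\}+O_\prec(\sqrt n).$$

It follows from (11) and (14) that

$$\hat V=\sigma_n^2+O_p(n^{3/4+\eta}).\tag{17}$$

For normality we use the characteristic-function form of Stein's method (Tikhomirov 1980). Let $G_{-j}$ be $G$ computed without observation $j$. Then $G-G_{-j}=\xi_j+\sum_{i\ne j}a_{ij}$. This has $L^2$ norm $O_\prec(1)$, by (13) and by (11) applied to $\Delta_jh$ given $Y_j$. Since $\xi_j=Y_j^{\mathsf T}h_{-ij}+a_{ji}$,

$$\sum_j\xi_j(G-G_{-j})=W+\delta(q),\qquad q_S=\sum_{j\in S}(Y_j^{\mathsf T}h_{S\setminus\{j\}})(h_S-h_{S\setminus\{j\}}).$$

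For $j\ne l$, the vector $h_S-h_{S\setminus\{l\}}$ is within $O_\prec(n^{-1})$ of one that does not involve $Y_j$. So by (13), its inner product with $h_S-h_{S\setminus\{j\}}$ is $O_\prec(n^{-3/2})$. Hence $|q|\prec n^{1/4}$.

Put $\epsilon(x)=\exp(\mathrm itx/\sqrt n)$ and $\varphi(t)=\mathrm E\epsilon(G)$, with $|t|\le\log n$. Because $\mathrm E\{\xi_j\epsilon(G_{-j})\}=0$, Taylor's formula gives

$$\varphi'(t)=\frac{\mathrm i}{\sqrt n}\sum_j\mathrm E[\xi_j\{\epsilon(G)-\epsilon(G_{-j})\}]=-\frac tn\mathrm E[\epsilon(G)\{W+\delta(q)\}]+O_\prec(n^{-1/2}).$$

In the same way, and by the Cauchy–Schwarz inequality,

$$\mathrm E\{\epsilon(G)\delta(q)\}=\sum_i\mathrm E[Y_i^{\mathsf T}q_{-i}\{\epsilon(G)-\epsilon(G_{-i})\}]\prec n^{3/4}.$$

Thus $\varphi'(t)=-(t\sigma_n^2/n)\varphi(t)+O_\prec(n^{-1/4})$. Integrating,

$$\varphi(t)=\exp\{-t^2\sigma_n^2/(2n)\}+O_\prec(n^{-1/4})$$

uniformly in $|t|\le\log n$.

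Since $\sigma_n^2+\nu_n\ge n/\log n$, it follows that $(G+\sqrt{\nu_n}\,\zeta)/(\sigma_n^2+\nu_n)^{1/2}$ is asymptotically standard normal. Lemma 5 and (17) give the theorem. If $\hat V/n$ is bounded away from zero, so is $\sigma_n^2/n$, and the same argument applies with $\nu_n=0$. $\square$
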